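# A Square-Root Law for the Sample Size of Monte Carlo Co-Ordinate Ascent Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) replaces the expectations in co-ordinate ascent by averages of $N$ draws. We study how large $N$ must be when the draws are exact and independent. The targets are strongly log-concave, with well-conditioned full conditionals and overall condition number of order $\kappa$. In fixed dimension, the worst-case long-run deficit in the evidence lower bound is of order $1/N+\kappa/N^2$, up to logarithmic factors. The upper bound holds for every choice of sampled blocks. The lower bound holds whenever some block is sampled, except for two blocks that are both sampled. In these cases a sample size of order $\sqrt\kappa$ is therefore necessary for a fixed accuracy and, up to logarithms, sufficient. For comparison, Gaussian targets need no growth of $N$ with $\kappa$, and the usual contraction argument asks for $N$ of order $\kappa$. The lower bound comes from an explicit model in which unbiased Monte Carlo errors produce a steady drift along a weakly identified direction.

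## 1 Introduction

Mean-field Variational Inference (VI) approximates a posterior density proportional to $e^{-V(z)}$, $z=(z_1,\dots,z_b)\in\mathbb R^m$, by a product $q=q_1\otimes\cdots\otimes q_b$, with $b\ge2$. The product is chosen to maximise the evidence lower bound
$$\mathrm{ELBO}(q)=-\mathbb E_q[V]-\mathbb E_q[\log q].$$
We measure the quality of $q$ by its *deficit*
$$G(q)=\max_{q'}\mathrm{ELBO}(q')-\mathrm{ELBO}(q),$$
where the maximum is over products. This is the excess Kullback–Leibler (KL) divergence to the posterior.

Co-ordinate Ascent VI (CAVI) visits the blocks in turn and sets $q_i\propto\exp\{-\mathbb E_{-i}[V]\}$, where $\mathbb E_{-i}$ integrates out the other blocks under their current factors. In the MC-CAVI algorithm of Ye, Beskos, De Iorio and Hao (2019), intractable expectations are replaced by averages of $N$ draws. Those authors prove that, from a start near an isolated local maximiser, the algorithm enters any given neighbourhood of it within a bounded number of iterations, with probability tending to one as $N\to\infty$.

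That result gives no value for $N$ and does not cover later iterations. Their applications use as few as ten draws over hundreds of iterations, in models whose likelihood is not identifiable. It is therefore natural to ask how far the result can be strengthened at a fixed $N$, and what weak identification costs.

The contributions of this paper are as follows. They concern exact draws and strongly log-concave targets with well-conditioned full conditionals (Assumptions 1 and 2).

(i) We bound the expected deficit at every iteration by a geometrically decaying term plus $1/N+\kappa/N^2$. In fixed dimension only logarithmic factors are lost.

(ii) We construct targets whose long-run deficit is at least a constant times $1/N+\kappa/N^2$. The construction needs either one exact and one sampled block, or three sampled blocks.

(iii) When $b\ge3$ blocks are all sampled, we show that a small fixed deficit requires $N$ of order at least $b\sqrt\kappa$.

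**Remark 1 (Earlier Work).** The analysis of Ye et al. follows that of Monte Carlo EM (Chan and Ledolter, 1995; see also Fort and Moulines, 2003). Rates for CAVI with exact updates have since been obtained by Bhattacharya, Pati and Yang (2023), Arnese and Lacker (2024), Lavenant and Zanella (2024), and Caprio, Corenflos and Power (2026). We use the displacement convexity on which the second and third of these rest. Du et al. (2024) and Nguyen and Vu (2026) give time-uniform upper bounds for a different, Langevin-type particle algorithm. Park, Jang and Chen (2026) bound from below the total number of queries in Gaussian VI. We know of no earlier matching bounds on the sample size of MC-CAVI.

Drift caused by centred noise along a set of minimisers is a known phenomenon (Katzenberger, 1991; Li, Wang and Arora, 2022). So is the bias of stochastic gradient descent with a constant step (Dieuleveut, Durmus and Bach, 2020). The work here is to show that such a drift occurs in MC-CAVI, and that nothing worse occurs even when $N$ is far below $\kappa$.

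Section 2 states the results, Section 3 gives three examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Sample Size of MC-CAVI

### 2.1 Description of the Algorithm

Fix a set $\mathcal I\subseteq\{1,\dots,b\}$ of exact blocks. One iteration, or *sweep*, does the following for $i=1,\dots,b$.

- If $i\in\mathcal I$, set $q_i\propto\exp\{-\mathbb E_{-i}[V]\}$.
- If $i\notin\mathcal I$, draw $z_{-i}^{(1)},\dots,z_{-i}^{(N)}$ from the current $q_{-i}$ and set
$$q_i(z_i)\propto\exp\Big\{-\frac1N\sum_{j=1}^N V\big(z_i,z_{-i}^{(j)}\big)\Big\}.$$

This is Algorithm 1 of Ye et al. We write $\mathcal M_N$ for a sweep and $M$ for a sweep of exact CAVI. The deficit after $k$ sweeps of MC-CAVI is $G_k$.

### 2.2 Class of Targets

**Assumption 1 (Curvature).** The potential $V$ is $C^2$. For some $\kappa\ge1$ and $\beta\ge3$, everywhere on $\mathbb R^m$,
$$\nabla^2V\succeq\kappa^{-1}I,\qquad \beta^{-1}I\preceq\nabla^2_{ii}V\preceq\beta I,\quad 1\le i\le b.$$

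The algorithm is invariant under rescaling of a block, so the second condition says that the full conditionals are uniformly well conditioned. It implies $\nabla^2V\preceq b\beta I$. For fixed $m$ and $\beta$, the parameter $\kappa$ thus plays the role of the condition number.

An example is regression with unit-norm design columns, a loss whose second derivative lies between two positive constants, and $\mathrm N(0,\kappa)$ priors. There $\beta$ stays bounded however collinear the design is.

**Definition 1.** A product density with factors $q_i=e^{-U_i}$ is *regular* if each $U_i$ is $C^2$ and $\beta^{-1}I\preceq\nabla^2U_i\preceq\beta I$. Its mean is denoted $\mu=(\mu_1,\dots,\mu_b)$. Its *residual* is $r=\sum_i r_i(z_i)$, where $r_i=\mathbb E_{-i}[V]-U_i$ up to a constant.

Both kinds of update preserve regularity. The ELBO has a unique maximiser $q^*$ (Arnese and Lacker, 2024, Theorem 1.1). It is a fixed point of the exact updates, so it is regular and has zero residual.

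**Assumption 2 (Exact Draws).** The initial density is regular and non-random. Each sampled update uses $N$ new draws, which are independent with law $q_{-i}$ given the past.

### 2.3 Upper and Lower Bounds

Throughout,
$$R=10\,\beta m\log(2\kappa N),$$
and $C$ is an absolute constant that may change from line to line. We begin with the bound given by a one-step contraction argument.

**Lemma 1.** *Under Assumptions 1–2, $\ \mathbb E\,G_k\le e^{-k/(R^C\kappa)}G_0+R^C\kappa/N$ for all $k\ge0$.*

This bound charges each sweep for its Monte Carlo error and adds the charges over about $\kappa$ sweeps. The next lemma shows that the charges do not add up while exact CAVI is moving slowly.

**Lemma 2.** *Let Assumptions 1–2 hold. There is an absolute $C$ with the following property. Let $0<\eta\le R^{-C}$, and let $\ell$ be an integer with $1\le\ell\le\eta^4N$. Suppose that the initial density $q$ satisfies*
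$$|\nabla r_i(y)|\le\eta\,(1+|y-\mu_i|)\ \text{ for all } i,y,\qquad G(q)-G(M^\ell q)\le\eta^2/\ell .$$
*Then, with probability at least $1-(\kappa N)^{-10}$,*
$$\max_{t\le\ell}\big|G(\mathcal M_N^tq)-G(M^tq)\big|\le R^C\eta^{3/4}\cdot\eta^2/\ell .$$

Our two main results follow.

**Theorem 1.** *Under Assumptions 1–2, for every $\mathcal I$, every $N\ge1$ and every $k\ge0$,*
$$\mathbb E\,G_k\le4\,e^{-k/(R^C\kappa)}\,G_0+R^C\Big(\frac1N+\frac{\kappa}{N^2}\Big).$$

**Theorem 2.** *There is an absolute $c_0>0$ with the following property. Fix the block dimensions, $\kappa\ge1$, $N\ge1$ and $\mathcal I\ne\{1,\dots,b\}$, with $(b,\mathcal I)\ne(2,\emptyset)$. Then some real-analytic $V$ satisfies Assumption 1 with $\beta=3$ and, for every run satisfying Assumption 2,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,G_k\ \ge\ c_0\Big(\frac1N+\frac\kappa{N^2}\Big).$$
*If $\mathcal I=\emptyset$, the same holds with $1/N$ replaced by $\min(1,b/N)$ in both terms.*

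Lemmas 1 and 2 are proved in Appendices A and B, and Theorems 1 and 2 in Appendices C and D.

### 2.4 Choice of Sample Size

Fix $m$, $\beta$ and a configuration covered by Theorem 2. For a small $\alpha>0$, the sample size that guarantees a long-run expected deficit of at most $\alpha$ over the whole class is
$$N\asymp\frac1\alpha+\sqrt{\frac\kappa\alpha},$$
up to logarithmic factors. At fixed accuracy, Theorem 1 gives a total of about $\kappa^{3/2}$ draws, where Lemma 1 gives $\kappa^2$.

## 3 Examples

### 3.1 Example 1: Gaussian Targets

Take a centred Gaussian target with precision $\Omega$, scaled so that $\Omega_{ii}=I$. After one sweep the factors are $\mathrm N(\mu_i,I)$ and $G=\frac12\mu^\top\Omega\mu$. Each later update sets $\mu_i$ to $-\sum_{j\ne i}\Omega_{ij}\mu_j$ plus independent centred noise, with covariance at most
$$N^{-1}\sum_{j\ne i}\Omega_{ij}\Omega_{ji}\preceq(b/N)I.$$
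With noise covariance $I$ this recursion is the Gibbs sampler, whose stationary covariance is $\Omega^{-1}$. Hence $\lim_k\mathbb E\,G_k\le bm/(2N)$, whatever the value of $\kappa$.

### 3.2 Example 2: A Poisson Count

Observe the count $1$ from a Poisson law with mean $e^{x+y}$ and use a flat prior, so that $V=e^{x+y}-x-y$. This target is improper, but the updates are well defined and show the mechanism in closed form.

Update $x$ exactly and $y$ by Monte Carlo. If $e^y$ is exponential with rate $\lambda$, the update of $x$ makes $e^x$ exponential with mean $\lambda$. The next rate $\lambda'$ is the average of $N$ draws of $e^x$.

Exact CAVI leaves $\lambda$ fixed, and $\lambda'$ is unbiased for $\lambda$. Nevertheless, $\log\lambda$ is a random walk whose mean step is negative, by Jensen's inequality, and is asymptotic to $-1/(2N)$.

This suggests the rate in Theorem 2. A prior of variance $\kappa$ balances such a drift only at a distance of order $\kappa/N$, where the deficit is of order $\kappa/N^2$.

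### 3.3 Example 3: A Model Attaining the Lower Bound

For $\kappa\ge6$, set $\delta=3/\kappa$ and
$$V(x,y,w)=\tfrac12(x-y)^2+\varepsilon\sin(x-y)+\tfrac a2\Big(y+\sum_{j=1}^nw_j\Big)^2+\tfrac\delta2\big(y^2+|w|^2\big).\tag{1}$$
Here $\varepsilon\in(0,\frac12]$ is a small absolute constant. There are two cases.

- **Case A** ($\mathcal I\neq\emptyset$). Take $a=n=0$. The scalar $x$ belongs to an exact block and $y$ to a sampled block.
- **Case B** ($\mathcal I=\emptyset$, $b\ge3$). Take $a=1$ and $n=\min(b-2,N)$. The scalars $x,y,w_1,\dots,w_n$ belong to blocks $1,\dots,n+2$.

All other co-ordinates are independent standard normals and play no role.

The Hessian of (1) dominates the form $\delta\{(x-y)^2+y^2+|w|^2\}$, and $x^2+y^2\le3\{(x-y)^2+y^2\}$. Its diagonal entries lie in $[\frac12,3]$. So Assumption 1 holds with $\beta=3$. Every update depends on finitely many sample averages, as Ye et al. (2019, Section 2.2) require for bounded memory.

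## 4 Discussion

Within the class studied, MC-CAVI stays accurate for arbitrarily long runs once $N$ exceeds $\sqrt\kappa$ by logarithmic factors. In the configurations of Theorem 2 the exponent cannot be lowered. The drift responsible for this is absent for Gaussian targets, and it arises even with a perfect inner sampler.

Several questions remain open. We have not optimised the factor $R^C$, although Theorem 2 shows that some polynomial dependence on $b$ is needed. Theorem 1 does not cover hard constraints or draws from a Markov chain.

We also prove no lower bound for two sampled blocks. That case has special structure, since the draws then form a Gibbs sampler for the density proportional to $\exp\{-N^{-1}\sum_{j,j'}V(z_1^{(j)},z_2^{(j')})\}$.

## Appendix A. Proof of Lemma 1

In Appendices A–C, both $u\lesssim v$ and $u=\tilde O(v)$ mean $|u|\le R^Cv$ for an absolute $C$. These exponents never depend on $\eta$. The quadratic Wasserstein distance is $W$.

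**Standard facts.** By the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014), a regular density $q$ and each of its factors satisfy
$$\mathrm{Var}_q f\le\beta\,\mathbb E_q|\nabla f|^2,\qquad W(q',q)^2\le2\beta\,\mathrm{KL}(q'\mid q)\le\beta^2\,\mathbb E_{q'}|\nabla\log(q'/q)|^2.\tag{2}$$
Moreover, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\beta)}$. In particular,
$$q(|z-\mu|>R/2)\le e^{-R}.\tag{3}$$

For regular $q,q'$, with $r$ the residual of $q$,
$$G(q')\ge G(q)-\|\nabla r\|_{L^2(q)}\,W(q,q')+W(q,q')^2/(2\kappa).\tag{4}$$
To see this, transport $q$ to $q'$ by the product of the blockwise optimal maps. Add the tangent inequalities for the strongly convex $V$ and for the displacement convex functional $\mathbb E_q\log q$ (McCann, 1997; Arnese and Lacker, 2024), and apply Cauchy–Schwarz. Taking $q^*$ in either position in (4) gives
$$W(q,q^*)^2/(2\kappa)\le G(q)\le\tfrac\kappa2\|\nabla r\|^2_{L^2(q)}.\tag{5}$$

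Finally, let $q_i^+$ be the exact update of block $i$, with mean $\mu_i^+$. Replacing any $q_i$ by $q_i^+$ lowers $G$ by exactly $\mathrm{KL}(q_i\mid q_i^+)$.

**The noise.** The actual update is proportional to $q_i^+e^{-\xi}$, where $\xi$ is the sample average of $V$ minus its expectation. For an exact block, $\xi=0$. Put
$$\Xi=1+\sqrt N\,\sup_y\frac{|\nabla\xi(y)|}{1+|y-\mu_i^+|}.$$
We claim that, given the past,
$$\mathrm{Prob}(\Xi>R^Ct)\le e^{-t^2},\qquad t\ge1.\tag{6}$$

For fixed $y$, each co-ordinate of $\nabla\xi(y)$ is centred and sub-Gaussian with variance proxy $\beta(b\beta)^2/N$. Also, $\nabla\xi$ is $\beta$-Lipschitz. On the ball $|y-\mu_i^+|\le\sqrt N$, take a union bound over an $N^{-1/2}$-net with at most $(3N)^m$ points. Outside the ball, use
$$|\nabla\xi(y)|\le\frac{b\beta}N\sum_j\mathbb E_{-i}\big|z^{(j)}_{-i}-z_{-i}\big|,$$
whose right side has Gaussian tails at scale $R^C$. This proves (6).

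Applying (2) in both directions, we find that the new factor $q_i$ satisfies
$$|\mu_i-\mu_i^+|\lesssim\frac{\Xi}{\sqrt N},\qquad|\nabla\xi(y)|\lesssim\frac{\Xi^2}{\sqrt N}(1+|y-\mu_i|),\qquad \mathrm{KL}(q_i\mid q_i^+)\lesssim\frac{\Xi^4}N.\tag{7}$$

**One sweep.** Let $\nu_k$ be the sum of $\Xi^4/N$ over the sampled updates of sweep $k$. Let $D_k$ be the sum of $\mathrm{KL}(q_i^{\rm old}\mid q_i^+)$ over all its updates. Then
$$G_k=G_{k-1}-D_k+\tilde O(\nu_k).\tag{8}$$
By (2) and (7), the sweep moves $q$ by $\tilde O(\sqrt{D_k+\nu_k})$ in $W$.

At the end of the sweep, $r_i$ equals $-\xi$ plus the change in $\mathbb E_{-i}[V]$ since block $i$ was updated. As $\nabla V$ is Lipschitz,
$$|\nabla r_i(y)|\lesssim\sqrt{D_k+\nu_k}\,(1+|y-\mu_i|),\qquad G_k\lesssim\kappa(D_k+\nu_k),\tag{9}$$
where the second bound uses (5). Combining (8) and (9) gives
$$G_k\le e^{-1/\tau}G_{k-1}+R^C\nu_k,\qquad\tau=R^C\kappa.\tag{10}$$
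By (6), $(\mathbb E\nu_k^2)^{1/2}\lesssim1/N$. Iterating (10) proves the lemma. ∎

**Consequences for exact CAVI.** After an exact sweep that lowers $G$ by $D$,
$$\sup|\nabla r|+\sup\|\nabla^2r\|\lesssim\sqrt D.\tag{11}$$
The gradient is bounded as in (9). The Hessian is bounded using Pinsker's inequality and $\|\nabla_{ii}^2V\|\le\beta$.

For regular $q$, write $\Delta(t)=G(q)-G(M^tq)$. Then, for $t\ge1$,
$$\Delta(1)\lesssim\|\nabla r\|^2_{L^2(q)},\qquad\Delta(t+1)\lesssim\Delta(t),\qquad\Delta(t)\gtrsim\min(1,t/\kappa)\,G(q).\tag{12}$$
The first bound follows from (4) and $W(q,Mq)^2\le2\beta\Delta(1)$. The second follows from the first, applied at $M^tq$, and (11). The third is (10) without noise.

## Appendix B. Proof of Lemma 2

Put $s=\eta/\sqrt\ell$ and $\iota=\eta^{3/4}$, so that $N^{-1/2}\le\eta s$. We show that CAVI and MC-CAVI follow the same linear recursion, once each density is written as a translation combined with a change of shape.

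### B.1 A base point and a quadratic form

One of the first $\ell$ exact sweeps lowers $G$ by at most $s^2/\ell$. Let $\pi=e^{-P}$, with $P=\sum_iP_i$, be the density after that sweep. Let $\vartheta$ be its residual, centred under $\pi$. By (2), (11) and Cauchy–Schwarz,
$$W(q,\pi)\lesssim\eta,\qquad\sup|\nabla\vartheta|+\sup\|\nabla^2\vartheta\|+\|\vartheta\|_{L^2(\pi)}\lesssim s/\sqrt\ell.\tag{13}$$

In this appendix $\mathbb E$, $\langle\cdot,\cdot\rangle$ and the norm of a function refer to $\pi$. Translate so that $\mathbb Ez=0$, and normalise $\mathbb EV=0$. Since $\mathbb E\nabla P=0$ and $\mathbb E\nabla V=\mathbb E\nabla\vartheta$,
$$|\nabla P|+|\nabla V|\lesssim1+|z|,\qquad|V|\lesssim(1+|z|)^2.$$

Let $\mathcal H\subset L^2(\pi)$ consist of the sums $X=\sum_iX_i(z_i)$ with centred terms. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Define a self-adjoint operator $K$ on $\mathcal H$ by
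$$\langle KX,Y\rangle=\sum_{i\ne j}\mathbb E[VY_iX_j].$$
By independence and Cauchy–Schwarz, $\|K\|\lesssim1$. Put $\gamma=\beta\sup\|\nabla^2\vartheta\|$ and
$$Q=(1+\gamma)I+K.$$
For $v\in\mathbb R^m$ and $X\in\mathcal H$, put
$$Tv=-v\cdot\nabla P,\qquad\mathsf m(X)=-\mathbb E[zX],\qquad X^\perp=X-T\mathsf m(X),\qquad H[v]=\mathbb E[v^\top\nabla^2V\,v].$$
Integration by parts gives $\mathsf m(Tv)=v$. We claim that $Q\succeq0$ and
$$\|X^\perp\|^2+H[\mathsf m(X)]\lesssim\langle QX,X\rangle.\tag{14}$$

Let $\mathsf L\varphi=\operatorname{tr}\nabla^2\varphi-\nabla P\cdot\nabla\varphi$. For a log-concave density, the image of $C_c^\infty$ under this operator is dense among centred $L^2$ functions (Cordero-Erausquin, Fradelizi and Maurey, 2004). So it suffices to take $X=\mathsf L\varphi$ with $\varphi=\sum_i\varphi_i(z_i)$ and $\varphi_i\in C_c^\infty$. Then $v:=\mathsf m(X)=\mathbb E\nabla\varphi$.

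Bochner's identity reads
$$\|\mathsf L\varphi\|^2=\mathbb E\|\nabla^2\varphi\|_{\rm HS}^2+\mathbb E[\nabla\varphi^\top\nabla^2P\,\nabla\varphi].$$
In particular, $\mathbb E|\nabla\varphi|^2\le\beta\|X\|^2$. For $i\ne j$, integration by parts gives $\mathbb E[VX_iX_j]=\mathbb E[\nabla\varphi_i^\top\nabla^2_{ij}V\,\nabla\varphi_j]$. Also, $\nabla^2P_i=\mathbb E[\nabla_{ii}^2V\mid z_i]-\nabla^2\vartheta_i$. By the choice of $\gamma$,
$$\langle QX,X\rangle\ge\mathbb E\|\nabla^2\varphi\|^2_{\rm HS}+\mathbb E[\nabla\varphi^\top\nabla^2V\,\nabla\varphi].$$

By (2), $\mathbb E|\nabla\varphi-v|^2\le\beta\,\mathbb E\|\nabla^2\varphi\|_{\rm HS}^2$. Bochner's identity for $X^\perp=\mathsf L(\varphi-v\cdot z)$ now bounds $\|X^\perp\|^2$. Finally,
$$H[v]\le2\,\mathbb E[\nabla\varphi^\top\nabla^2V\,\nabla\varphi]+2b\beta\,\mathbb E|\nabla\varphi-v|^2.$$
This proves (14).

We shall use the norm and dual norm
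$$\|X\|_\ell^2=\langle QX,X\rangle+\|X\|^2/\ell,\qquad\|e\|_*=\sup_{\|Y\|_\ell\le1}\langle e,Y\rangle.$$

### B.2 Co-ordinates

Write a regular density $\tilde q$ with mean $\mu$ as
$$\tilde q(z+\mu)=\pi(z)e^{-h(z)-c},\qquad h\in\mathcal H,\quad c=\log\mathbb Ee^{-h},$$
and set
$$X=h+T\mu,\qquad a^2=\|h\|^2+H[\mu]+|\mu|^2/\ell+s^2.$$
Call $\tilde q$ *near* if $|\mu_i|\le\iota$ and $|\nabla h_i(y)|\le\iota(1+|y|)$ for all $i,y$.

Let $\tilde q$ be near. Then $s\le a\lesssim\iota$ and $|h|\lesssim\iota(1+|z|)^2$. As $\iota$ is small, $\mathbb E[(1+|z|)^{20}e^{2|h|}]\lesssim1$. By (3) and Cauchy–Schwarz, the region $|z|>R$ contributes $\tilde O(1/N)=\tilde O(\iota a^2)$ to the expectations below. On $|z|\le R$ we have $|h|\lesssim\iota$.

Taylor's formula therefore gives $c=\frac12\|h\|^2+\tilde O(\iota a^2)$ and
$$e^{-h-c}=1-h+w,\qquad w=\tfrac12(h^2-\|h\|^2)+w',$$
$$\mathbb E[(1+|z|)^2|w|]\lesssim a^2,\qquad\mathbb E[(1+|z|)^2|w'|]\lesssim\iota a^2.\tag{15}$$
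The same holds when one block is omitted.

Since $\pi e^{-h-c}$ has mean zero, $\mathsf m(h)=-\mathbb E[zw]=\tilde O(a^2)$. Hence $\mathsf m(X)=\mu+\tilde O(a^2)$ and $\|X^\perp-h\|\lesssim a^2$. By (14), $a\lesssim\|X\|_\ell+s+a^2$. The last term is $\tilde O(\iota a)$ and can be absorbed, so
$$a\lesssim\|X\|_\ell+s.\tag{16}$$

Next write
$$\psi(z)=V(z+\mu)-V(z)=\mu\cdot\nabla V(z)+\rho(z),$$
where $0\le\rho\lesssim|\mu|^2$. For $0\le t\le1$ and $|z|\le R$ we have $\pi(z-t\mu)/\pi(z)=1+\tilde O(\iota)$. The integral form of $\rho$, the positivity of $\nabla^2V$ and (3) then give
$$\mathbb E\rho=\tfrac12H[\mu]+\tilde O(\iota a^2),\qquad\mathbb E[(1+|z|)\rho]\lesssim a^2,\qquad\|\rho\|\lesssim|\mu|\,a.\tag{17}$$
Convexity and smoothness of $V$ imply $|\nabla\psi|^2\le2b\beta\rho$. So, by (2),
$$\mathrm{Var}\,\psi\lesssim a^2.\tag{18}$$

Finally, integration by parts gives $\Pi(\mu\cdot\nabla V)=-(I+K)T\mu+\Pi(\mu\cdot\nabla\vartheta)$. By (13) and $|\mu|s/\sqrt\ell\le a^2$,
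$$\|\Pi(\mu\cdot\nabla V)+QT\mu\|\lesssim a^2.\tag{19}$$

### B.3 The deficit and the update in these co-ordinates

For near $\tilde q$, we claim that
$$G(\tilde q)-G(\pi)=-\langle\vartheta,X\rangle+\tfrac12\langle QX,X\rangle+\tilde O(\iota a^2).\tag{20}$$
The left side equals
$$\mathrm{KL}(\pi e^{-h-c}\mid\pi)+\mathbb E[(V-P)(e^{-h-c}-1)]+\mathbb E[\psi e^{-h-c}].$$
By (13), (15), (17) and (19), these three terms are, up to $\tilde O(\iota a^2)$,
$$\tfrac12\|h\|^2,\qquad-\langle\vartheta,h\rangle+\tfrac12\langle Kh,h\rangle,\qquad\mu\cdot\mathbb E\nabla\vartheta+\tfrac12H[\mu]+\langle QT\mu,h\rangle.$$
For the third term we also used $|\psi|\lesssim\iota(1+|z|)$.

Integration by parts gives $\mu\cdot\mathbb E\nabla\vartheta=-\langle\vartheta,T\mu\rangle$. Together with (19), it also gives
$$H[\mu]=-\langle\Pi(\mu\cdot\nabla V),T\mu\rangle=\langle QT\mu,T\mu\rangle+\tilde O(\iota a^2).$$
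As $\gamma\lesssim\iota$, this proves (20).

Now suppose that $\tilde q$ is near and that block $i$ has just been updated, with $\Xi\lesssim1$. Up to a constant,
$$P_i+h_i=\mathbb E\big[(V+\psi)(1-h_{-i}+w_{-i})\,\big|\,z_i\big]+\xi(z_i+\mu_i).$$
Three terms can be discarded at a cost of $\tilde O(a^2)$ in $L^2(\pi)$:

- the term containing $w_{-i}$, by (15);
- $\mathbb E[\psi h_{-i}\mid z_i]$, by (18) and conditional Cauchy–Schwarz, since $h_{-i}$ is centred and independent of $z_i$;
- $\xi(\cdot+\mu_i)-\xi(\cdot+\mu_i^+)$, whose norm is $\tilde O(1/N)$ by (7).

Let $\zeta_i$ be $\xi(\cdot+\mu_i^+)$, centred under $\pi$. Using (19) and $\gamma\|h\|\lesssim a^2$, we obtain
$$(QX)_i=\vartheta_i+\zeta_i+e_i,\qquad\|e_i-(\Pi\rho)_i\|\lesssim a^2.\tag{21}$$

To bound $e_i$, split a test function as $Y=Y^\perp+T\mathsf m(Y)$. By (14) and (17),
$$|\mathbb E[\rho Y_i]|\lesssim|\mu|\,a\,\|Y\|_\ell+a^2\|Y\|.$$
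Since $|\mu|\lesssim\min(\iota,\sqrt\ell\,a)$ and $\|Y\|\le\sqrt\ell\,\|Y\|_\ell$, we conclude that
$$\|e_i\|\lesssim\iota a,\qquad\|e_i\|_*\lesssim\sqrt\ell\,a^2.\tag{22}$$

The noise $\zeta_i$ is defined whether or not $\tilde q$ is near. It has mean zero given the past, and $\|\zeta_i\|\lesssim\Xi/\sqrt N$ by (2).

### B.4 The linear recursion

Let $A$ be the block lower-triangular part of $Q$, including the diagonal. Then $A+A^*=Q+(1+\gamma)I$, so $\|A^{-1}\|\le2$. Put $J=I-A^{-1}Q$ and $\Gamma_t=J^tA^{-1}$. Over sweep $t$, the equations (21) read
$$X^t=JX^{t-1}+A^{-1}(\vartheta+\zeta^t+e^t).\tag{23}$$
We claim that, for $0\le t\le\ell$,
$$\|J^tY\|_\ell\lesssim\|Y\|_\ell,\qquad\|\Gamma_tY\|_\ell\lesssim\frac{\|Y\|}{\sqrt{t+1}},\qquad\|\Gamma_tY\|_\ell\lesssim\frac{\|Y\|_*}{t+1}.\tag{24}$$
The proof uses the numerical-range argument known for products of projections (Delyon and Delyon, 1999; Badea and Seifert, 2016).

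Put $S=I-Q^{1/2}A^{-1}Q^{1/2}$. Then
$$Q^{1/2}J^t=S^tQ^{1/2},\qquad\Gamma_tQ^{1/2}=A^{-1}Q^{1/2}S^t,\qquad Q^{1/2}\Gamma_tQ^{1/2}=S^t(I-S).$$
Complexify $\mathcal H$. For $u=A^{-1}Q^{1/2}x$, the identity for $A+A^*$ gives
$$\|Sx\|^2=\|x\|^2-(1+\gamma)\|u\|^2.\tag{25}$$
If $\|x\|=1$ and $\lambda=\langle Sx,x\rangle$, it follows that
$$|1-\lambda|=|\langle u,Au\rangle|\le\|A\|(1-|\lambda|^2),\qquad\text{so}\qquad|\lambda^t(1-\lambda)|\le\frac{2\|A\|}{t+1}.$$

Crouzeix (2007) shows that the norm of a polynomial in a Hilbert-space operator is at most $11.08$ times its supremum on the numerical range. Thus $\|S^t(I-S)\|\lesssim1/(t+1)$.

Applying (25) at $S^tx$ now gives $\|\Gamma_tQ^{1/2}\|\lesssim(t+1)^{-1/2}$. The same argument with $A^*$ gives $\|Q^{1/2}\Gamma_t\|\lesssim(t+1)^{-1/2}$. Splitting $S^t$ into two halves in
$$J^t-J^{t+1}=A^{-1}Q^{1/2}S^tQ^{1/2}$$
shows that this operator has norm $\tilde O(1/(t+1))$. Since $\log\ell\le R$, we get $\|J^t\|\lesssim1$ for $t\le\ell$.

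The first two bounds in (24) follow. For the third, put $Z=(Q+I/\ell)^{-1}Y$, so that $\|Z\|_\ell=\|Y\|_*$. Apply the estimates above to the two terms of $Y=Q^{1/2}(Q^{1/2}Z)+Z/\ell$.

**The good event.** For Hilbert-valued martingale differences $d_j$ and $p\ge2$, Burkholder's (1988) inequality gives
$$\Big\|\sum_jd_j\Big\|_{L^p}\le p\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}.$$
Use it with $p=R$, together with (6), (24) and Markov's inequality. Outside an event of probability at most $(b+1)\ell e^{-R}\le(\kappa N)^{-10}$, every update in the first $\ell$ sweeps has $\Xi\lesssim1$, and
$$\Big\|\sum_{j\le t}\Gamma_{t-j}\zeta^j\Big\|_\ell\lesssim N^{-1/2}\le\eta s,\qquad t\le\ell.\tag{26}$$
We work on this event from now on.

### B.5 Induction over the updates

For the initial density, (13) and the hypothesis on its residual give $|\mu|\lesssim\eta$ and $|\nabla h_i(y)|\lesssim\eta(1+|y|)$. So it is near, and $\|X^0\|\lesssim\eta=\sqrt\ell\,s$.

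Since $G(q)-G(\pi)\le s^2$, equations (13), (16) and (20) give $\|X^0\|_\ell\lesssim s$. By (24), the noise-free linear solution
$$\bar X^t=J^tX^0+\sum_{j<t}\Gamma_j\vartheta$$
satisfies $\|\bar X^t\|_\ell\lesssim s$ for $t\le\ell$.

Put $\sigma=\eta^{-1/8}s$. We show that after each single-block update the density is near and $\|X\|_\ell\le\sigma$. Suppose that this holds up to the current state $X$. Let the next update, of block $i$ in sweep $t$, produce $X'$ and $a'$.

*The new density is near.* By (2) and (16), the current density is within $\tilde O(\sqrt\ell\,\sigma)=\tilde O(\eta^{7/8})$ of $\pi$ in $W$. So the gradient of the potential of $q_i^+$ is uniformly within $\tilde O(\eta^{7/8})$ of $\nabla P_i$. By (2) and (7), the new factor has
$$|\mu_i|\lesssim\eta^{7/8},\qquad|\nabla h_i(y)|\lesssim\eta^{7/8}(1+|y|).$$
For small $\eta$ it is therefore near.

*The new error is small.* The difference $X'-X$ lies in block $i$, where the diagonal block of $Q$ is $(1+\gamma)I$. Since $\|QX\|\lesssim\sigma$, equations (21) and (22) give $\|X'-X\|\lesssim\sigma+\iota a'$. Then (16) gives $a'\lesssim\sigma$. So every error up to and including this update satisfies
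$$\|e_j\|_*\lesssim\sqrt\ell\,\sigma^2=\iota s.$$

*The bound on $X'$ is recovered.* Complete sweep $t$ in (23), using the actual noise $\zeta^t$ and setting the remaining errors to zero. Call the result $\hat X^t$. By (24), (26) and $\log\ell\le R$,
$$\|X^{t-1}-\bar X^{t-1}\|_\ell+\|\hat X^t-\bar X^t\|_\ell\lesssim\iota s.\tag{27}$$
Then (23) gives $\|\hat X^t-X^{t-1}\|\lesssim s$.

As $A$ is triangular, $X'$ agrees with $\hat X^t$ in the first $i$ blocks and with $X^{t-1}$ in the others. Hence $\|X'\|_\ell\lesssim s$, with an exponent that does not depend on the update. For small $\eta$ this is at most $\sigma$, which completes the induction.

At the end of a sweep $\hat X^t=X^t$, so (27) applies to the MC-CAVI iterates. It also applies to exact CAVI, for which $\zeta=0$. The two trajectories therefore have norm $\tilde O(s)$ and differ by $\tilde O(\iota s)$ in $\|\cdot\|_\ell$. By (13) and (20), their deficits differ by $\tilde O(\iota s^2)$. ∎

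## Appendix C. Proof of Theorem 1

Take $\eta=R^{-C_1}$ for a sufficiently large absolute $C_1$. If $N<\eta^{-4}$, then $\kappa/N\le\eta^{-4}\kappa/N^2$ and Lemma 1 suffices. So assume $N\ge\eta^{-4}$, and put
$$\Theta=\eta^{-7}\big(1/N+\kappa/N^2\big).$$

We divide the run into stages. A stage that starts at time $j$ begins with one sweep. By (6), this sweep has $\nu_{j+1}\lesssim1/N$, except with probability $(\kappa N)^{-10}$. There are three cases.

*(a) $G_{j+1}\le\Theta$.* The stage ends.

*(b) $G_{j+1}>\Theta$ and $D_{j+1}>\eta^3$.* The stage ends. By (8) and (9),
$$G_j-G_{j+1}\ge D_{j+1}/2\gtrsim G_{j+1}/\kappa.$$

*(c) $G_{j+1}>\Theta$ and $D_{j+1}\le\eta^3$.* By (9), the current density satisfies the residual hypothesis of Lemma 2. Define $\Delta$ from this density. By (12), $\Delta(1)\le\eta^2$. Let $\ell$ be the largest integer with
$$\ell\le\eta^4N,\qquad\ell\,\Delta(\ell)\le\eta^2.$$

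If $\ell=\lfloor\eta^4N\rfloor$, then (12) gives $G_{j+1}\lesssim\eta^2(1/\ell+\kappa/\ell^2)\lesssim\eta\Theta$, a contradiction. So $(\ell+1)\Delta(\ell+1)>\eta^2$, and (12) gives $\Delta(\ell)\gtrsim\eta^2/\ell$.

Continue the stage for $t=\min(\ell,\lceil\kappa\rceil)$ further sweeps. By (12) and $\Delta(\ell)\le G_{j+1}$,
$$\Delta(t)\gtrsim\eta^2/\ell,\qquad\Delta(t)\gtrsim(t/\kappa)\,G_{j+1}.$$
The error in Lemma 2 is therefore at most $\Delta(t)/4$. So is the increase $G_{j+1}-G_j$, because $1/N\le\eta^4/\ell$.

Hence the stage ends with deficit at most $\min\{G_{j+1},\,G_j-\Delta(t)/2\}$. Throughout the stage the deficit is at most $G_j+\Delta(t)/2\le2G_j$.

**Combining the stages.** Enlarge $\tau=R^C\kappa$ if necessary, with $\tau\ge9\kappa$. Each stage fails with conditional probability at most $2(\kappa N)^{-10}$. A stage that does not fail has length $n\le3\kappa$, and one of the following holds:

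- it consists of one sweep and ends with deficit at most $\Theta$;
- it multiplies the deficit by at most $e^{-n/\tau}$, and never more than doubles it on the way.

Given $k$, start the stages at $k_0=\max\{0,\,k-\lceil\tau\log(2\kappa)\rceil\}$. If no stage starting before $k$ fails, then
$$G_k\le2\Theta+3e^{-(k-k_0)/\tau}G_{k_0}.$$
By (10), the right side has expectation at most $2\Theta+3e^{-k/\tau}G_0+\tilde O(1/N)$.

The probability of a failure is $\tilde O(\kappa^{-9})$. By (10), we always have $G_k\le e^{-k/\tau}G_0+Z$ with $(\mathbb EZ^2)^{1/2}\lesssim\kappa/N$. By Cauchy–Schwarz, failures contribute at most $e^{-k/\tau}G_0+\tilde O(1/N)$. Adding the two contributions proves the theorem. ∎

## Appendix D. Proof of Theorem 2

In this appendix $O(\cdot)$ hides only absolute constants, independent of $\varepsilon$. With $a,n$ as in Section 3.3, put
$$\theta=(n+1)/N\in[1/N,\,2].$$
In Case B, $\theta\ge\frac12\min(1,b/N)$. So it suffices to prove a lower bound of order $\theta+\kappa\theta^2$.

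Suppose first that $\kappa\theta\le C_2$, for an absolute $C_2\ge12$ chosen below. A bound of order $\theta$ is then enough. Use independent pairs with potential $x^2+xy+y^2$, placed in distinct blocks. Take one pair in Case A, with $y$ sampled, and $\lfloor b/2\rfloor$ pairs in Case B. Make the other co-ordinates standard normal. After the first sweep, the mean of each sampled co-ordinate of a pair has conditional variance $1/(8N)$. Applying (5) with $\kappa=1$ gives $\mathbb E\,G_k\ge\theta/16$.

From now on $\kappa\theta>C_2$, so $\kappa\ge6$, and we use the target (1). We count sweeps from the update of $x$ and discard the first two.

### D.1 The factors

Put $c=1+a+\delta$. For complex $u,v$ in the closed unit disc, consider the densities
$$p_u(X)\propto\exp\{-\tfrac12X^2-\varepsilon\operatorname{Im}(ue^{iX})\},\qquad\tilde p_v(Y)\propto\exp\{-\tfrac c2Y^2-\varepsilon\operatorname{Im}(ve^{-iY})\}.$$
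Denote their means by $f(u)$ and $g(v)/c$. Let $\chi_u$ and $\tilde\chi_v$ be the characteristic functions of their centred versions. Integration by parts gives
$$f(u)=-\varepsilon\operatorname{Re}\{u\,e^{if(u)}\chi_u(1)\},\qquad g(v)=\varepsilon\operatorname{Re}\{v\,e^{-ig(v)/c}\tilde\chi_v(-1)\}.\tag{28}$$

These quantities are smooth functions of $\varepsilon u$ or $\varepsilon v$, uniformly for $c\in[1,3]$. Their first derivatives in $u,v$ are thus $O(\varepsilon)$, and their second derivatives are $O(\varepsilon^2)$. By (28), as real-linear maps,
$$Df=-\varepsilon e^{-1/2}\operatorname{Re}+O(\varepsilon^2),\qquad Dg=\varepsilon e^{-1/(2c)}\operatorname{Re}+O(\varepsilon^2).\tag{29}$$
For small $\varepsilon$ and $|t|\le1$, comparison with the Gaussian case also gives
$$(\log\chi_u)''(t)=-1+O(\varepsilon),\qquad(\log\tilde\chi_v)''(t)=-1/c+O(\varepsilon).\tag{30}$$
Both logarithms vanish at $0$, together with their first derivatives.

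Define
$$\Phi(v)=\tilde\chi_v(-1),\qquad\Psi(u)=\chi_u(1)\,e^{iaf(u)/2}.$$
These are $O(\varepsilon)$-Lipschitz maps of the disc into itself. So there is a pair with $u_*=\Phi(v_*)$ and $v_*=\Psi(u_*)$.

Write $f_*=f(u_*)$ and $g_*=g(v_*)$. At this pair, both formulas in (28) contain the factor $\chi_{u_*}(1)\tilde\chi_{v_*}(-1)$, and only their phases differ. Since $1-a/2=1/(1+a)$,
$$|f_*+g_*|\le\varepsilon\Big|\frac{f_*}{1+a}+\frac{g_*}c\Big|\le\varepsilon|f_*+g_*|+O(\delta).$$
Hence
$$f_*+g_*=O(\delta).\tag{31}$$

### D.2 One sweep

At the start of a sweep, the factor of $y$ is a translate of some $\tilde p_v$, with mean $\mu_y$. Let $\mu_w$ be the current mean of $w_n$, with $\mu_w=0$ in Case A. Put
$$\omega=\delta\,\mathbb E(1+|\mu_y|+|\mu_w|).$$
Let $\mathcal F$ be the history up to and including the preceding update of $y$. A bar denotes the average used in the update under discussion. For an exact update it is an expectation.

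**Update of $x$.** The new factor is $p_u$ translated by $\bar y$, where $u=\overline{e^{i(\bar y-y)}}$. In Case A, $\bar y=\mu_y$ and $u=\Phi(v)$. In Case B, (30) gives
$$\mathbb E[u\mid\mathcal F]=\tilde\chi_v(-1+1/N)\,\tilde\chi_v(1/N)^{N-1}=\Phi(v)\exp\Big\{\frac1{2cN}+O(\varepsilon/N)\Big\}.$$
So in both cases
$$\mathbb E[u-\Phi(v)]=e^{-1/(2c)}\big(e^{a/(4N)}-1\big)+O(\varepsilon\theta+\delta),\qquad\mathbb E|u-\Phi(v)|^2=O(\theta).\tag{32}$$

**Update of $y$.** Let $\bar w$ be the sample average of $\sum_jw_j$. The new factor is $\tilde p_{v'}$ translated by $y^\circ$, where
$$y^\circ=(\bar x-a\bar w)/c,\qquad v'=\overline{e^{i(x-y^\circ)}}.$$

In Case B the factors of the $w_j$ are normal with variance $1/(1+\delta)$. The last update of $w_n$ set $-(1+\delta)\mu_w$ equal to a sample average of $y+\sum_{j<n}w_j$. Therefore
$$-\bar w=\mu_y+\delta\mu_w+\zeta.$$
Given $\mathcal F$, the variable $\zeta$ is the centred average of $N$ draws of $y$, plus an independent centred normal of variance $(2n-1)/((1+\delta)N)$. It is conditionally independent of the draws of $y$ used to update $x$, and of the draws of $x$ used to update $y$.

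The new mean satisfies $c\mu_y'=\bar x-a\bar w+g(v')$. Taking expectations in either case,
$$c\,\mathbb E[\mu_y'-\mu_y]=\mathbb E[f(u)+g(v')]+O(\omega).\tag{33}$$

To find the moments of $v'$, replace $y^\circ$ by $(\bar x+a\mu_y+a\zeta)/(1+a)$. This changes $v'$ by $O(\omega)$ in mean modulus, and hence also in mean square. With $\mu_x=\bar y+f(u)$, the phase $x-y^\circ$ becomes
$$(x-\mu_x)-\frac{\bar x-\mu_x}{1+a}+\frac{af(u)}2+Z,\qquad Z=\frac a2(\bar y-\mu_y-\zeta).$$
Given $\mathcal F$, the variable $Z$ is centred with variance $O(\theta)$. By (30),
$$\mathbb E[e^{iZ}\mid\mathcal F]=e^{-n/(4N)}+O(\varepsilon\theta+\delta).$$

Put $t=1/((1+a)N)$. The expectation of the modified $v'$ over the draws of $x$ is
$$\chi_u(1-t)\,\chi_u(-t)^{N-1}e^{iaf(u)/2+iZ}=\Psi(u)\,e^{iZ}\exp\Big\{\frac{4-a}{8N}+O(\varepsilon/N)\Big\}.$$
Given $\mathcal F$, the standard deviations of $\Psi(u)$ and $e^{iZ}$ are $O(\varepsilon\sqrt\theta)$ and $O(\sqrt\theta)$. Their covariance is therefore $O(\varepsilon\theta)$. Since $\Psi=e^{-1/2}+O(\varepsilon)$, we obtain
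$$\mathbb E[v'-\Psi(u)]=e^{-1/2}\big(e^{(4-a-2n)/(8N)}-1\big)+O(\varepsilon\theta+\omega),\qquad\mathbb E|v'-\Psi(u)|^2=O(\theta+\omega).\tag{34}$$

### D.3 The drift

Let $[\![\,\cdot\,]\!]$ denote expectation averaged over $K$ consecutive sweeps. We omit terms that vanish as $K\to\infty$. In particular, a bounded function has the same average at $v$ and at $v'$.

The maps $\Phi$ and $\Psi$ are $O(\varepsilon)$-Lipschitz. So the second-moment bounds in (32) and (34) give
$$[\![\,|u-u_*|^2+|v-v_*|^2\,]\!]=O(\theta+[\![\omega]\!]).$$

Now expand $\Phi$ and $\Psi$ to first order at the fixed pair in (32) and (34). This gives a linear system for $[\![u-u_*]\!]$ and $[\![v-v_*]\!]$ whose off-diagonal coefficients are $O(\varepsilon)$. Its solution is
$$[\![u-u_*]\!]=e^{-1/(2c)}\big(e^{a/(4N)}-1\big)+O(\varepsilon\theta+[\![\omega]\!]),$$
$$[\![v-v_*]\!]=e^{-1/2}\big(e^{(4-a-2n)/(8N)}-1\big)+O(\varepsilon\theta+[\![\omega]\!]).$$

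By Lemma 1 and (5), $\mathbb E\mu_y$ is bounded over time. So the left side of (33) averages to zero. Expanding $f$ and $g$, and using (29) and (31), we find
$$0=\varepsilon\,e^{-1/2-1/(2c)}\Big(e^{(4-a-2n)/(8N)}-e^{a/(4N)}\Big)+O(\varepsilon^2\theta+[\![\omega]\!]).$$

Both exponents in the bracket lie in $[-\frac14,\frac12]$. They differ by $1/(2N)$ in Case A and by $(2n-1)/(8N)$ in Case B. So the bracket has modulus at least $e^{-1/4}\theta/16$.

Fix $\varepsilon$ so small that the term $O(\varepsilon^2\theta)$ is at most half the leading term. Then, for an absolute $c_1>0$,
$$\liminf_{K\to\infty}[\![\omega]\!]\ge c_1\theta.$$
Recall that $\delta=3/\kappa$, and take $C_2=\max(12,6/c_1)$. It follows that
$$\liminf_{K\to\infty}[\![\,|\mu_y|+|\mu_w|\,]\!]\ge c_1\kappa\theta/6.$$

At the maximiser, $\mathbb E_{q^*}\nabla V=0$. Adding the equations for $x$ and $y$ removes the non-linear term. Together with the equations for the $w_j$, this forces the means of $y$ and of every $w_j$ to be zero. So (5) gives
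$$G\ge\frac{(|\mu_y|+|\mu_w|)^2}{4\kappa}.$$
By Jensen's inequality,
$$\liminf_{K\to\infty}[\![G]\!]\ge c_1^2\,\kappa\theta^2/144.$$
Since $\kappa\theta>1$, this is at least a constant times $\theta+\kappa\theta^2$. ∎
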